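# The Price of Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demographic parity is often imposed on several sensitive attributes at once, so that the protected groups overlap. We ask how much larger the Bayes-optimal error can be under all these constraints than under each one alone. For any number of classes, the worst-case ratio equals a condition number of the group structure, up to a constant factor. It is linear in the number of attribute values for two attributes, exponential for three, and $(M/4)^{M/2}2^{o(M)}$ for $M$ binary attributes. The last quantity is also the multiplier bound that the `GroupFair` algorithm of Yang, Cisse and Koyejo needs before its saddle points are guaranteed to be fair. The lower bound comes from a new construction of ill-conditioned $0/1$ matrices, which closes an exponential gap left by Alon and Vu (1997).

## 1 Introduction

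A classifier used in lending or hiring may have to satisfy parity with respect to race, sex and age simultaneously. For one attribute, the cost of this requirement is well understood (Zhao and Gordon, 2019; Xian et al., 2023), and a small disparity can be removed by changing a comparably small fraction of the predictions. With several attributes, every individual belongs to several groups, and a correction for one group disturbs the others.

Yang, Cisse and Koyejo (2020), henceforth YCK, give a general treatment of this setting. They distinguish fairness for a single attribute (*unrestricted*), for each attribute (*independent*), for all full combinations of attributes (*intersectional*), and for all partial combinations (*gerrymandering*). They present independent fairness as the tractable compromise. Their algorithm, `GroupFair`, seeks a saddle point of a Lagrangian whose multipliers lie in a box $[0,B]^J$.

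Their saddle-point theorem leaves a fairness violation of order $1/B$. Their plugin theorem has no such term, but its proof tacitly assumes that the box contains an optimal multiplier with room to spare. How large the box must be is left open.

Our aim is to *determine how much overlap can amplify a small disparity, and hence how far these guarantees can be improved.* We obtain the following results.

- **Probabilistic results.** One number $\chi$, which depends only on the groups, gives the worst-case cost of making a nearly fair classifier exactly fair. It also gives the worst-case ratio between the errors under independent and unrestricted fairness. The number of classes affects only constant factors.
- **Comparisons.** Three of the four group families have $\chi\le 1$. For independent groups with $k$ values per attribute, $\chi=k-1$ with two attributes and $\chi=2^{\Theta(k)}$ with three. With $M$ binary attributes, $\chi=(M/4)^{M/2}2^{o(M)}$, which exceeds every polynomial in the number of intersections.
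- **Ill-conditioned matrices.** The largest entry in the inverse of an $n\times n$ matrix of zeros and ones is $(n/4)^{n/2}2^{o(n)}$. For general $n$, the best lower bound we know of was smaller by a factor of about $2^n$.
- **Consistency.** With $M$ binary attributes, the $1/B$ term of YCK is tight up to a factor $O(M^2)$ until $B$ reaches $(M/4)^{M/2}2^{o(M)}$. This holds even when every group contains half the population. Beyond that threshold the term can be deleted.

## 2 Problem Setup and Notation

We write $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Proofs are in the appendix.

**Group notation.** There are $M$ sensitive attributes, each with values in $\{0,\dots,k-1\}$, where $k\ge2$. We call an element $a$ of $\mathcal A=\{0,\dots,k-1\}^M$ a *cell*. A group is a set of cells.

- The unrestricted family $\mathcal G_m$ consists of the $k$ groups $\{a:a_m=i\}$.
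- The independent family is $\mathcal G_{\rm ind}=\bigcup_m\mathcal G_m$.
- The intersectional family consists of the single cells.
- The gerrymandering family consists of all groups obtained by fixing some of the attributes.

The incidence matrix $A\in\{0,1\}^{\mathcal G\times\mathcal A}$ of a family $\mathcal G$ has $A_{g,a}=1$ exactly when $a\in g$.

**Assumption 1.** $\mathcal G$ contains a partition of $\mathcal A$ into at least two nonempty groups.

All four families satisfy this assumption. It implies that $Av$ determines $\mathbf 1^\top v$.

**Probabilistic notation.** An instance is $x=(z,a)$, where $z$ holds the remaining features. Its label is $Y\in\{0,\dots,K-1\}$, with $K\ge 2$. Classifiers are arbitrary randomized functions of $x$, and $h$ also denotes the prediction. The error is $\mathcal E(h)=\mathbb P(h\ne Y)$.

**Fairness metrics.** We measure the violation of demographic parity by
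$$V(h)=\sum_{g\in\mathcal G}\sum_{j}\big|\mathbb P(a\in g,\,h=j)-\mathbb P(a\in g)\,\mathbb P(h=j)\big|,$$
and call $h$ *fair* if $V(h)=0$. We write $V_m$ for the violation on $\mathcal G_m$, so that $V=\sum_mV_m$ on $\mathcal G_{\rm ind}$. The infimum of the error over fair classifiers is $\mathcal E^*_m$ for $\mathcal G_m$ and $\mathcal E^*_{\rm ind}$ for $\mathcal G_{\rm ind}$.

**Definition 1.** A vector $v\in\mathbb R^{\mathcal A}$ is *basic* if $\mathbf 1^\top v=0$ and the columns of $A$ indexed by its support are linearly independent. The *condition number* of $\mathcal G$ is
$$\chi(\mathcal G)=\max_{v\ne0\text{ basic}}\frac{\|v\|_1}{\|Av\|_1}.$$
We write $\chi(M,k)$ for $\chi(\mathcal G_{\rm ind})$.

## 3 Bayes-Optimal Error

Our first result shows that $\chi$ is the exchange rate between disparity and error.

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1, and let $\chi=\chi(\mathcal G)$.*

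*(a) For every distribution and every $K$, any classifier $h$ can be made fair by a post-processing step that changes the prediction with probability at most $\chi V(h)$. If $h$ uses only two classes, the bound is $\chi V(h)/2$.*

*(b) There is a distribution with a binary label $Y$, determined by $x$, such that $V(Y)=1/\chi$ and every fair classifier has error at least $1/2$.*

The constant is therefore exact for two classes, and exact up to a factor of two for any number of classes. In the example for (b), parity on $\mathcal G$ forces parity on every occupied cell. So the converse of YCK's implication from intersectional to overlapping fairness holds on this distribution, but it fails completely once a violation of $1/\chi$ is allowed.

**Corollary 1.** *For every distribution and every $K$,*
$$\mathcal E^*_{\rm ind}\le 9\,\chi(M,k)\sum_{m=1}^M\mathcal E^*_m .$$
*There is a distribution with $\mathcal E^*_{\rm ind}=1/2$ and $\sum_m\mathcal E^*_m\le 1/(2\chi(M,k))$. On it, a perfect classifier is exactly fair for all attributes but one.*

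**Remark 1.** Tiny groups are not needed. For any $\theta\in(0,1/2)$, the example can be modified so that every group has mass at least $\theta/(Mk)$, while $\mathcal E^*_{\rm ind}\ge 1/2-\theta$.

**Remark 2.** For equal opportunity, no finite factor can replace $9\chi$, even with two binary attributes.

### 3.1 The condition number of independent groups

If $\mathcal G$ is a partition, a basic vector has at most one nonzero entry per group. Hence $\chi=1$ for the unrestricted and intersectional families. The gerrymandering family contains the single cells, so it has $\chi\le1$. Only the independent family remains.

**Theorem 2.** *The following hold.*

*(a) $\chi(2,k)=k-1$.*

*(b) $\log_2\chi(M,2)=\tfrac12M\log_2M-M+O(\sqrt M\log^{5/2}M)$.*

*(c) There is an absolute constant $c>0$ such that, for all $M\ge3$ and $k\ge2$,*
$$\max\big\{2^{k-2},\,(cM)^{M(k-1)/2}\big\}\le\chi(M,k)\le Mk\cdot M^{M(k-1)/2}.$$

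| Groups | $\chi$ |
|---|---|
| Unrestricted or intersectional | $1$ |
| Gerrymandering | at most $1$ |
| Independent, $M=2$ | $k-1$ |
| Independent, $M=3$, $k\to\infty$ | $2^{\Theta(k)}$ |
| Independent, $k=2$, $M\to\infty$ | $(M/4)^{M/2}\,2^{o(M)}$ |
| Independent, $M\to\infty$, uniformly in $k$ | $M^{(1/2+o(1))M(k-1)}$ |

*Table 1: Worst-case amplification of a disparity for the group families of YCK.*

### 3.2 Ill-conditioned matrices of every order

For a nonsingular matrix $N$, let $\mu(N)$ be the largest absolute value of an entry of $N^{-1}$. Let $\alpha(n)$ be the maximum of $\mu(N)$ over nonsingular $N\in\{0,1\}^{n\times n}$. We show in the appendix that $\alpha(M)\le\chi(M,2)\le M\alpha(M)$.

Hadamard's inequality gives $\log_2\alpha(n)\le\frac12n\log_2n-n+1$. Building on Håstad (1994), Alon and Vu (1997) matched this up to $o(n)$ when $n$ is a power of two. For general $n$ they proved
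$$\log_2\alpha(n)\ge\tfrac12n\log_2n-(2+o(1))n.$$
We show that the upper bound is the correct one for all $n$.

**Theorem 3.** *For all $n\ge2$,*
$$\tfrac12n\log_2n-n-O(\sqrt n\log^{5/2}n)\ \le\ \log_2\alpha(n)\ \le\ \tfrac12n\log_2n-n+1.$$

The proof does not use the earlier constructions. We first show that a matrix with few nontrivial invariant factors can be given a thin border that turns its determinant into an entry of the inverse. We then randomize small diagonal blocks of a Hadamard matrix. This leaves few nontrivial invariant factors and loses little of the determinant.

**Remark 3.** By an argument of Alon and Vu, Theorem 3 also gives, for every $M$, a homogeneous threshold function on $\{\pm1\}^M$ that requires an integer weight of size $(M/4)^{M/2}2^{-o(M)}$. Håstad proved this for powers of two.

## 4 Consistency

We now take $K=2$ and $\mathcal G=\mathcal G_{\rm ind}$, and measure disparity as in the experiments of YCK. For groups of positive mass, let
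$$\delta_g(h)=\mathbb P(h=1\mid a\in g)-\mathbb P(h=1),\qquad \operatorname{disp}(h)=\max_g|\delta_g(h)|.$$
The *fairness frontier* is $\mathcal E^*(\nu)=\inf\{\mathcal E(h):\operatorname{disp}(h)\le\nu\}$. It can fall from chance level to zero at any scale down to roughly $1/\chi$.

**Proposition 1.** *There are numbers $R_M=(M/4)^{M/2}2^{-o(M)}$ with the following property. For all large $M$ and all $R\in[1,R_M]$, there is a distribution with $M$ binary attributes and a label determined by them, such that:*

1. *every group has mass exactly $1/2$;*
2. *$Y$ is fair for all attributes but one, and $\operatorname{disp}(Y)\le1/(2R)$;*
3. *every classifier satisfies $\mathcal E(h)\ge\frac12-4M^2R\operatorname{disp}(h)$.*

Conversely, if $\mathcal E^*(\nu)=0$ and $\mathcal E^*(0)=1/2$, then Theorem 1 gives $M\chi(M,2)\,\nu\ge1/2$. As $\nu\to0$, the least number of binary attributes that permits such a frontier is therefore
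$$(2+o(1))\,\frac{\ln(1/\nu)}{\ln\ln(1/\nu)}.$$

With unlimited data, `GroupFair` seeks a saddle point of
$$\mathcal L(h,\lambda)=\mathcal E(h)+\sum_{g,\pm}\lambda_{g,\pm}\big(\pm\delta_g(h)-\nu\big),\qquad\lambda\in[0,B]^J,$$
where $J$ is the number of constraints. Following YCK, we call $\bar h$ an *$\epsilon$-saddle point* if $\max_\lambda\mathcal L(\bar h,\lambda)-\inf_h\mathcal L(h,\bar\lambda)\le\epsilon$ for some $\bar\lambda\in[0,B]^J$. The population form of their bound is $\operatorname{disp}(\bar h)\le\nu+(1+\epsilon)/B$.

**Theorem 4.** *Let $\nu\ge0$.*

*(a) If $B\ge2M\chi(M,k)$, then on every distribution, every $\epsilon$-saddle point satisfies*
$$\operatorname{disp}(\bar h)\le\nu+2\epsilon/B,\qquad|\mathcal E(\bar h)-\mathcal E^*(\nu)|\le\epsilon.$$

*(b) Let $k=2$, let $M$ be large, and let $1\le B\le R_M/4$. There is a distribution, with all groups of mass $1/2$, on which every $\frac18$-saddle point satisfies*
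$$\operatorname{disp}(\bar h)\ge\frac1{128M^2B},\qquad\mathcal E(\bar h)\le\frac38.$$
*On this distribution, $\mathcal E^*(\nu)\ge 7/16$ whenever $\nu\le1/(256M^2B)$.*

So the smallest fixed $B$ that makes saddle points consistent for all distributions and tolerances is $(M/4)^{M/2}2^{o(M)}$ for $M$ binary attributes. For one attribute with any number of values, $B=2$ suffices. For two attributes, $B=4(k-1)$ suffices.

Part (b) concerns the saddle points themselves, so a better optimizer cannot avoid it. It does not prevent approximate fairness, since the $1/B$ bound remains valid.

### 4.1 Additional Related Work

The Lagrangian reduction with bounded multipliers appears in Agarwal et al. (2018). Cotter et al. (2019) control the multipliers by assuming that the constraints can be met with a margin. Xian and Zhao (2024) post-process for overlapping groups, with a sensitivity bound that deteriorates as the tolerance shrinks. Our upper bounds hold uniformly down to tolerance zero. Woodworth et al. (2017) prove a repair bound for equalized odds with one binary attribute.

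Theorem 1 is an error bound of the kind introduced by Hoffman (1952). Lemma 1 in the appendix is a standard sign-consistent decomposition, and $\chi$ is a relative of the circuit imbalance measures surveyed by Ekbatani et al. (2022). De Loera and Onn (2006) show that three-way tables encode arbitrary linear programs, which anticipates the difference between two and three attributes. Their theorem also covers the constraint matrices arising from two attributes and three classes. Our bound stays linear in that case because parity asks every class to have the same attribute marginals.

The study of $\alpha(n)$ goes back to Graham and Sloane (1984). Our proof uses the subspace counting argument of Odlyzko (1988), and examines invariant factors one prime at a time, as in work on random integer matrices (Nguyen and Wood, 2022). Reducing vectors modulo a lattice and removing large coefficients by binary expansion are standard devices.

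## 5 Conclusion

Under demographic parity, the worst-case price of overlap is set by the group structure and is essentially independent of the number of classes. We determined it up to a constant factor for two attributes and up to a factor $2^{o(M)}$ for $M$ binary attributes. This also locates the multiplier bound at which `GroupFair` enforces its constraints exactly. For three attributes, our bounds place the base of the exponential between $2$ and $3^{3/2}$, and we do not know its value.

# Appendix

## A Bayes-optimal error

**Lemma 1.** *If $\mathbf 1^\top v=0$, there is a vector $w$ such that $Aw=Av$, each $w_a$ lies between $0$ and $v_a$, and $\|w\|_1\le\chi\|Av\|_1$.*

*Proof.* The vectors with the first two properties form a compact set containing $v$. Choose $w$ in this set with least $\ell_1$ norm. Let $\mathcal C$ be the cone of vectors $u$ that vanish outside the support of $w$ and satisfy $u_aw_a\ge0$ for all $a$.

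If some nonzero $u\in\mathcal C$ had $Au=0$, subtracting a small multiple of $u$ from $w$ would contradict minimality. Hence the polyhedron $\{u\in\mathcal C:Au=Av\}$ is bounded. Each of its vertices is supported on linearly independent columns, and has sum zero by Assumption 1. So each vertex is basic and has norm at most $\chi\|Av\|_1$. The vector $w$ is a convex combination of the vertices. ∎

**Proof of Theorem 1(a).** The idea is to let every pair of classes exchange their group marginals.

Let $p$ be the law of $a$, and let $r_j=\mathbb P(h=j)$. Discard the classes with $r_j=0$, and let $q_j$ be the law of $a$ given $h=j$. Then
$$p=\sum_jr_jq_j,\qquad V(h)=\sum_jr_j\|A(q_j-p)\|_1.$$
For $j<l$, apply Lemma 1 to $q_j-q_l$ and call the result $w_{jl}$. Set $w_{lj}=-w_{jl}$ and $w_{jj}=0$. Define
$$q'_j=\sum_lr_l\,(q_j-w_{jl}).$$
These vectors have three properties.

- Each coordinate of $q_j-w_{jl}$ lies between those of $q_j$ and $q_l$, so $q'_j\ge0$.
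- We have $Aq'_j=\sum_lr_lAq_l=Ap$. In particular, $q'_j$ sums to one.
- By antisymmetry of $w_{jl}$, we have $\sum_jr_jq'_j=p$.

Thus $r_jq'_j(a)$ is the joint law of a cell and a fair prediction, and the cell has law $p$. Within each occupied cell, redraw the prediction using a maximal coupling of the old and new conditional laws. The prediction changes with probability
$$\frac12\sum_jr_j\|q_j-q'_j\|_1\ \le\ \frac\chi2\sum_{j,l}r_jr_l\|A(q_j-q_l)\|_1.$$
By the triangle inequality, the double sum is at most $2V(h)$. With two classes it equals $2r_0r_1\|A(q_1-q_0)\|_1=V(h)$. ∎

**Proof of Theorem 1(b).** Let $v$ attain $\chi$, with $\|v\|_1=1$. Use no features besides $a$, give cell $a$ mass $p_a=|v_a|$, and let $Y=1$ if $v_a>0$ and $Y=0$ otherwise. Each label has probability $1/2$. The laws of $a$ given $Y=1$ and $Y=0$ are $p+v$ and $p-v$. Hence $V(Y)=\|Av\|_1=1/\chi$.

If $h$ is fair, then $A(q_j-p)=0$ for every class $j$ that it uses. The occupied cells index independent columns, so $q_j=p$. The prediction is then independent of $a$, and hence of $Y$. Its error is at least $1/2$. ∎

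For independent groups, write $e_{m,i}$ for the basis vector indexed by the group $\{a_m=i\}$.

**Lemma 2.** *$\chi(M,k)$ is the maximum of $\|v\|_1$ over basic vectors $v$ such that $Av=\frac12(e_{m,i}-e_{m,i'})$ for some $m$ and $i\ne i'$.*

*Proof.* The matrix $A$ maps the zero-sum vectors into $L=\{b:\sum_ib_{m,i}=0\text{ for all }m\}$. The map is onto, as differences of cells that disagree in one attribute show.

Fix a set of cells indexing a column basis of $A$. Every $b\in L$ has a unique preimage $v$ supported on this set. This preimage is basic and depends linearly on $b$. The unit $\ell_1$ ball of $L$ is the convex hull of the vectors $\frac12(e_{m,i}-e_{m,i'})$, so the convex function $b\mapsto\|v\|_1$ is maximized at one of them. Finally, every basic vector is supported on some column basis. ∎

**Proof of Corollary 1.** For each $m$, let $h_m$ be any classifier that is fair for $\mathcal G_m$, and let $\varepsilon_m$ be its error. Let $h$ be the most accurate of these classifiers. Then $\mathbb P(h\ne h_m)\le2\varepsilon_m$.

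Replacing $h_m$ by $h$ moves the joint law of $a_m$ and the prediction by at most $4\varepsilon_m$ in $\ell_1$. The same bound holds for the product of the two marginals. Hence $V_m(h)\le8\varepsilon_m$, and Theorem 1(a) gives
$$\mathcal E^*_{\rm ind}\le(1+8\chi)\sum_m\varepsilon_m.$$
Two cells that disagree in one attribute show that $\chi\ge1$. This proves the upper bound.

For the example, use the distribution of Theorem 1(b), with $v$ a multiple of a maximizer from Lemma 2. Then $V_m(Y)=0$ for all but one $m$. Since $\chi(\mathcal G_m)=1$, Theorem 1(a) gives $\sum_m\mathcal E^*_m\le V(Y)/2=1/(2\chi)$. A constant classifier is fair and has error $1/2$, so $\mathcal E^*_{\rm ind}=1/2$. ∎

**Proof of Remark 1.** Extend the support of $v$ to a column basis. It has at most $Mk$ cells, and it meets every group because $A$ has no zero row. With probability $1-\theta$, draw from the example above. Otherwise, draw a uniform cell of the basis and an independent uniform binary label. Let $z=Y$.

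Every group now has mass at least $\theta/(Mk)$, and $V(Y)=(1-\theta)/\chi$. The bound on $\sum_m\mathcal E^*_m$ follows as before. A fair classifier still predicts $1$ at a common rate $r$ in all occupied cells. Its error is therefore at least
$$\sum_a\big|\mathbb P(a,Y=1)-r\,\mathbb P(a)\big|\ \ge\ \frac{1-\theta}2-\theta\,\Big|\frac12-r\Big|\ \ge\ \frac12-\theta.\qquad∎$$

**Proof of Remark 2.** Give each of the cells $00$ and $11$ mass $1/4$ and label $1$. Give cell $01$ mass $1/2$, with $\mathbb P(Y=1\mid 01)=\gamma>0$. Use no other features.

Predicting $1$ with probabilities $1,\ 0,\ 1/(1+2\gamma)$ on the cells $00,01,11$ equalizes true positive rates for the first attribute, with error at most $\gamma$. The second attribute is symmetric.

Under both constraints, the cells $00$ and $11$ must each have the overall true positive rate, since each is the only occupied cell of some group. Cell $01$ must then have this rate too. So the prediction is independent of $a$, and the error is at least $(1-\gamma)/2$. Now let $\gamma\to0$. ∎

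## B Ill-conditioned matrices

We view a square matrix as a linear system, with columns as variables and rows as equations. To *double* a variable $y$, add three variables $u,u',y'$ and three equations
$$y+u=0,\qquad y+u'=0,\qquad u+u'+y'=0.\tag{1}$$
These have $0/1$ coefficients and force $y'=2y$. Padding a matrix with an identity block shows that $\alpha$ is nondecreasing, and $\alpha(1)=1$.

Recall the Smith normal form. A nonsingular integer matrix can be written $N=U_1\Sigma U_2$, where $U_1,U_2$ are unimodular and $\Sigma$ is diagonal with positive integer entries, each dividing the next. These entries are the invariant factors of $N$. The number of them that exceed $1$ equals the maximum, over primes $p$, of the corank of $N$ over $\mathbb F_p$.

**Lemma 3 (Bordering).** *Let $N\in\{0,1\}^{n\times n}$ be nonsingular, with $t\ge1$ invariant factors greater than $1$. Put $\ell=\lceil\log_2(n^2+2)\rceil$. Then*
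$$\alpha(n+t+6t\ell)\ge|\det N|.$$

*Proof.* **An integer border.** Let $d_1,\dots,d_t$ be the invariant factors greater than $1$, so that $\prod_id_i=|\det N|$. Let $P_0$ consist of the corresponding columns of $U_1$, and $Q_0$ of the corresponding rows of $U_2$. Then
$$Q_0N^{-1}P_0=D:=\operatorname{diag}(1/d_1,\dots,1/d_t).$$
Write $\lfloor\cdot\rfloor$ and $\{\cdot\}$ for entrywise integer and fractional parts, and set
$$P=P_0-N\lfloor N^{-1}P_0\rfloor=N\{N^{-1}P_0\},\qquad Q=Q_0-\lfloor Q_0N^{-1}\rfloor N=\{Q_0N^{-1}\}N.$$
Both are integer matrices with entries in $[0,n]$.

Expanding the product shows that $F=QN^{-1}P-D$ is an integer matrix. The entries of $QN^{-1}P=Q\{N^{-1}P_0\}$ lie in $[0,n^2]$, and those of $D$ lie in $[0,1)$. So the entries of $F$ lie in $[0,n^2]$.

Let $S$ be the $t\times t$ matrix with ones just below the diagonal and zeros elsewhere, and put
$$T=\begin{pmatrix}N&P\\Q&F+S\end{pmatrix}.$$
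The Schur complement of $N$ in $T$ is $S-D$. Hence $T$ is nonsingular, and $(S-D)^{-1}$ is a block of $T^{-1}$. Solving $(S-D)y=e_1$ gives $y_1=-d_1$ and $y_i=d_iy_{i-1}$. Therefore $\mu(T)\ge|y_t|=|\det N|$.

**Removing large entries.** All entries of $T$ are integers in $[0,2^\ell)$. For each of the last $t$ variables $y$, apply (1) repeatedly to create variables equal to $2y,4y,\dots,2^{\ell-1}y$. In each original equation, replace the multiple of $y$ by its binary expansion in terms of $y$ and these variables.

With zero right-hand sides in the added equations, the new system is equivalent to the old one. Its matrix is therefore nonsingular, and its inverse contains $T^{-1}$ as a submatrix. The only entries outside $\{0,1\}$ now lie in the $t$ rows containing $Q$. Transpose the matrix and treat these $t$ columns in the same way. The two passes increase the order by at most $6t\ell$. ∎

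**Lemma 4 (Few invariant factors).** *Suppose that $s$ is sufficiently large and that a Hadamard matrix of order $s$ exists. Then some $N\in\{0,1\}^{(s-1)\times(s-1)}$ has at most $2\sqrt{s\log_2s}$ invariant factors greater than $1$ and satisfies*
$$|\det N|\ge s^{s/2}\,2^{-(s-1)}\,e^{-3\sqrt s/2}.$$

*Proof.* For a $0/1$ matrix $N$ of order $s-1$, form the matrix with entries $1-2N_{ij}$ and border it with a first row and column of ones. Call the result $H(N)$. Subtracting the first row from the others gives
$$|\det H(N)|=2^{s-1}|\det N|.\tag{2}$$

After changing the signs of rows and columns, the given Hadamard matrix is $H=H(N_0)$ for some $N_0$. Let $w=\lfloor\sqrt s/4\rfloor$. Partition the $s-1$ indices into $b=O(\sqrt s)$ blocks of size at most $w$. Obtain $N$ from $N_0$ by replacing all entries in the diagonal blocks with independent uniform bits.

**The determinant is always large.** The matrix $E=H(N)-H$ is block diagonal. It has at most $sw$ nonzero entries, each equal to $\pm2$. Let $X=H^{-1}E=H^\top E/s$. Since $H/\sqrt s$ is orthogonal,
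$$\|X\|_{\rm op}\le\frac{2w}{\sqrt s}\le\frac12,\qquad\|X\|_F^2\le4w,\qquad|\operatorname{tr}X|\le2w.$$
For complex $\zeta$ with $|\zeta|\le1/2$, we have $\ln|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. Sum this inequality over the eigenvalues $\zeta_i$ of $X$, and use Schur's inequality $\sum_i|\zeta_i|^2\le\|X\|_F^2$. We obtain $|\det(I+X)|\ge e^{-6w}$. Since $|\det H|=s^{s/2}$, equation (2) gives the stated bound for every outcome of the bits.

**The corank modulo one prime.** Fix a prime $p$ and work over $\mathbb F_p$. Reveal the diagonal blocks in order. We maintain row and column sets $I,I'$ inside the revealed blocks such that $N_{I,I'}$ is invertible. Initially both sets are empty.

For the next block $\beta$, consider the Schur complement
$$N_{\beta,\beta}-N_{\beta,I'}\,N_{I,I'}^{-1}\,N_{I,\beta},$$
and let $c_\beta$ be its corank. Choose an invertible submatrix of it of order $|\beta|-c_\beta$, and add its rows and columns to $I$ and $I'$. This preserves invertibility. At the end, the corank of $N$ is at most $\sum_\beta c_\beta$.

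Condition on the blocks before $\beta$. The rows of the Schur complement are then independent random vectors, each uniform on a translate of $\{0,1\}^{|\beta|}$. A subspace of dimension $i$ contains at most $2^i$ points of such a translate, because some $i$ coordinates determine the rest. For $0\le j<|\beta|$, the first $|\beta|-j$ rows are therefore linearly dependent with probability at most
$$\sum_{i=0}^{|\beta|-j-1}2^{i-|\beta|}<2^{-j}.$$

Thus, conditionally on the earlier blocks, $\mathbb P(c_\beta>j)\le2^{-j}$ for all $j\ge0$. Comparison with a geometric variable gives $\mathbb E\,2^{c_\beta/2}\le\sum_{j\ge1}2^{-j/2}<4$. Multiplying these conditional bounds and applying Markov's inequality, we get
$$\mathbb P(\operatorname{corank}_{\mathbb F_p}N\ge t)\le2^{2b-t/2}\qquad\text{for all }t>0.$$

**All primes together.** Let $t=2\sqrt{s\log_2s}$. If the corank over $\mathbb F_p$ is at least $t$, then $p^{\lceil t\rceil}$ divides the nonzero integer $\det N$. Since $|\det N|\le s^{s/2}$, this forces
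$$p\le s^{s/(2t)}=2^{t/8}.$$
So the probability that some prime has corank at least $t$ is at most $2^{2b-3t/8}$. This is less than $1$ for large $s$, because $b=O(\sqrt s)$. ∎

**Proof of Theorem 3.** An entry of $N^{-1}$ is a minor of order $n-1$ divided by a nonzero integer. By (2) and Hadamard's inequality, its absolute value is at most $n^{n/2}2^{-(n-1)}$. This is the upper bound.

For the lower bound we may assume that $n$ is large. We use the following theorem of Craigen (1995): for every odd $q\ge3$, there is a Hadamard matrix of order $2^jq$ with $j=4\lceil\frac16\log_2\frac{q-1}2\rceil+2$.

Hadamard orders can be doubled. Hence $2^jq$ is a Hadamard order for every positive integer $q$ and every $j\ge\frac23\log_2q+6$. Given a large $x$, let $2^j$ be the least power of two that is at least $64x^{2/5}$. Every positive multiple of $2^j$ up to $x$ is then a Hadamard order, so there is one in $[x-128x^{2/5},x]$.

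Choose such an order $s$ for $x=n-C\sqrt n\log^{3/2}n$, where $C$ is a large constant. Apply Lemma 3 to the matrix from Lemma 4. The order grows by $O(\sqrt n\log^{3/2}n)$, so it remains at most $n$. Therefore
$$\log_2\alpha(n)\ \ge\ \tfrac12s\log_2s-s-O(\sqrt s)\ \ge\ \tfrac12n\log_2n-n-O(\sqrt n\log^{5/2}n).\qquad∎$$

## C The condition number of independent groups

Call a nonsingular $0/1$ matrix *admissible* if its rows can be given distinct labels $(m,i)$, with $1\le m\le M$ and $1\le i\le k-1$, so that no column has ones in two rows with the same $m$.

**Lemma 5.** *If $N$ is admissible, then $\chi(M,k)\ge\mu(N)$.*

*Proof.* Each column of $N$ defines a cell: set $a_m=i$ if the column has a one in row $(m,i)$, and set $a_m=0$ if there is no such row. Add the all-zero cell. These cells index independent columns of $A$. Indeed, a linear dependence must vanish on the cells coming from $N$, because $N$ is nonsingular, and then it vanishes on the zero cell too.

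Let $x$ be a column of $N^{-1}$ with $\|x\|_\infty=\mu(N)$, say $Nx=e_{m,i}$. Let $v$ equal $x$ on the cells coming from $N$, and $-\mathbf 1^\top x$ on the zero cell. Then $v$ is basic and $Av=e_{m,i}-e_{m,0}$, so $\|Av\|_1=2$. Since $v$ sums to zero, $\|v\|_1\ge2\mu(N)$. ∎

**Proof of Theorem 2(a).** Here $A$ is the incidence matrix of the complete bipartite graph with $k$ vertices on each side. Its column bases are the spanning trees. On a spanning tree, the solution of $Av=\frac12(e_{m,i}-e_{m,i'})$ alternates between $\frac12$ and $-\frac12$ along the path joining the two vertices, and vanishes elsewhere. These vertices are on the same side, so the path has at most $2k-2$ edges. This length is attained, and Lemma 2 gives $\chi(2,k)=k-1$. ∎

**Proof of Theorem 2(b).** For $k=2$, every nonsingular $0/1$ matrix of order $M$ is admissible. Hence $\chi(M,2)\ge\alpha(M)$.

Conversely, a basic vector $v$ is supported on a column basis of $M+1$ cells. Rename the attribute values so that one of these is the zero cell. The others are the columns of a nonsingular $0/1$ matrix $N$ of order $M$. Write $v=(-\mathbf 1^\top x,\,x)$. Then $\|Av\|_1=2\|Nx\|_1$, while
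$$\|v\|_1\le2\|x\|_1\le2M\alpha(M)\|Nx\|_1.$$
So $\chi(M,2)\le M\alpha(M)$, and Theorem 3 completes the proof. ∎

**Proof of Theorem 2(c).** *Upper bound.* A basic vector $v$ has support of size $s\le\operatorname{rank}A=M(k-1)+1$. Choose $s$ rows of $A$ that form a nonsingular matrix on this support. Each column has at most $M$ ones. By Cramer's rule and Hadamard's inequality, the entries of the inverse are at most $M^{(s-1)/2}$ in absolute value. Thus $\|v\|_1\le sM^{(s-1)/2}\|Av\|_1$.

*First lower bound.* Start with the equation $y=1$, labelled $(3,1)$, and double the latest variable $k-2$ times. Label the three equations (1) of the $i$th doubling by $(1,i)$, $(2,i)$ and $(3,i+1)$. Each variable occurs in at most one equation per attribute, so the system is admissible. Its last variable equals $2^{k-2}$, and Lemma 5 applies.

*Second lower bound.* Take a $0/1$ matrix $N$ of order $M-1$ and indices $l,j$ with $|(N^{-1})_{lj}|=\alpha(M-1)$. Consider the block triangular system
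$$Nx^{(1)}=e_j,\qquad Nx^{(i+1)}+x^{(i)}_l\,e_j=0\quad(1\le i\le k-2).$$
It is nonsingular, and its solution has $|x^{(k-1)}_l|=\alpha(M-1)^{k-1}$.

Label the rows of block $i$ by $(m,i)$, using $M-1$ distinct attributes $m$. Give row $j$ of block $i+1$ the attribute that block $i$ omits. The system is then admissible, so $\chi(M,k)\ge\alpha(M-1)^{k-1}$. Finally, Theorem 3 gives $\alpha(M-1)\ge(cM)^{M/2}$ for an absolute constant $c>0$. ∎

## D Consistency

**Proof of Proposition 1.** **A matrix at each scale.** By Theorem 3, there is an integer $\tau=O(\sqrt M\log^{5/2}M)$ such that $\alpha(n+1)\le2^\tau\alpha(n)$ for all $n<M$. Define
$$R_M=\alpha(M-1-3\tau)=(M/4)^{M/2}2^{-o(M)}.$$
Given $R\in[1,R_M]$, take the largest $n\le M-1-3\tau$ with $\alpha(n)\le R$. Then $R\le2^\tau\alpha(n)$.

Start with a matrix attaining $\alpha(n)$. Apply (1) to a variable whose row of the inverse contains a largest entry. This exactly doubles $\mu$: the old entries of the inverse are unchanged, and the new ones are $0$, $\pm1$, or entries of that row multiplied by $-1$ or $2$. After at most $\tau$ doublings, and padding with an identity block, we obtain a $0/1$ matrix $N$ of order $M-1$ with
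$$R\le\mu:=\mu(N)\le2R.$$

**Passing to signs.** Let $W\in\{\pm1\}^{M\times M}$ have columns $W_i=(2a-\mathbf 1,\,1)$, where $a$ runs over the zero vector and the columns of $N$. For $y=(y_0,y')\in\mathbb R\times\mathbb R^{M-1}$,
$$Wy=\big(2Ny'-(\mathbf 1^\top y)\mathbf 1,\ \ \mathbf 1^\top y\big).$$
Hence $\|Ny'\|_\infty\le\|Wy\|_\infty$, which gives $\|y'\|_1\le(M-1)^2\mu\|Wy\|_\infty$. Also $|y_0|\le\|Wy\|_\infty+\|y'\|_1$. So $W$ is nonsingular, and
$$\|y\|_1\le2M^2\mu\,\|Wy\|_\infty.\tag{3}$$

Choose $m$ so that $x=N^{-1}e_m$ has $\|x\|_\infty=\mu$. Let $v=(-\mathbf 1^\top x,\,x)/Z$, where $Z$ is chosen so that $\|v\|_1=1$. Then $Z\ge2\mu$ and $Wv=2e_m/Z$.

**The distribution.** Encode attribute values as $\pm1$, and put $s_i=\operatorname{sign}(v_i)W_i$. Draw $i$ with probability $|v_i|$, draw an independent uniform bit $Y$, and set $a=(2Y-1)s_i$.

The points $\pm s_i$ with $v_i\ne0$ are distinct, because $W$ is nonsingular. Hence $a$ determines $Y$. The law of $a$ is symmetric under negation, so every group has mass $1/2$. It follows that the group $\{a_l=\pm1\}$ has disparity $\pm\mathbb E[h\,a_l]$.

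Let $h(a)$ denote the probability of predicting $1$, and put $y_i=v_i\,(h(s_i)-h(-s_i))$. Then
$$\mathbb E[h\,a]=\tfrac12Wy,\qquad\mathcal E(h)=\tfrac12-\tfrac12\sum_i|v_i|\big(h(s_i)-h(-s_i)\big)\ \ge\ \tfrac12-\tfrac12\|y\|_1.$$
For $h=Y$ we have $y=v$, so $\mathbb E[Ya]=e_m/Z$. This proves item 2. In general $\|Wy\|_\infty=2\operatorname{disp}(h)$, and (3) gives
$$\mathcal E(h)\ \ge\ \tfrac12-2M^2\mu\operatorname{disp}(h)\ \ge\ \tfrac12-4M^2R\operatorname{disp}(h).\qquad∎$$

**Proof of Remark 3.** Form $W$, $v$ and $Z$ as above from a matrix attaining $\alpha(M-1)$. Since $W$ is nonsingular, there is a real vector $\omega$ with $v_i\langle\omega,W_i\rangle>0$ whenever $v_i\ne0$. Perturb $\omega$ so that it is orthogonal to no point of the cube. If an integer vector $\omega'$ gives the same strict signs on the cube, then
$$\omega'_m=\frac Z2\sum_iv_i\langle\omega',W_i\rangle\ \ge\ \frac Z2\ \ge\ \alpha(M-1).\qquad∎$$

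**Proof of Theorem 4.** Define
$$\Phi(h)=\max_\lambda\mathcal L(h,\lambda)=\mathcal E(h)+B\sum_g\big(|\delta_g(h)|-\nu\big)_+.$$
An $\epsilon$-saddle point satisfies
$$\Phi(\bar h)\le\mathcal L(h,\bar\lambda)+\epsilon\le\Phi(h)+\epsilon\qquad\text{for every }h.\tag{4}$$

(a) Let $\sigma=(\operatorname{disp}(\bar h)-\nu)_+$. Applying (4) to classifiers with disparity at most $\nu$ gives
$$\mathcal E(\bar h)+B\sigma\le\mathcal E^*(\nu)+\epsilon.$$
We claim that also
$$\mathcal E^*(\nu)\le\mathcal E(\bar h)+M\chi\sigma.$$
This is clear if $\sigma=0$. Otherwise $V(\bar h)\le2M(\nu+\sigma)$, so Theorem 1(a) gives a fair classifier with error at most $\mathcal E(\bar h)+M\chi(\nu+\sigma)$. Use that classifier with probability $\sigma/(\nu+\sigma)$, and use $\bar h$ otherwise. The mixture has disparity at most $\nu$ and error at most $\mathcal E(\bar h)+M\chi\sigma$, which proves the claim.

The two inequalities give $(B-M\chi)\sigma\le\epsilon$. Since $B\ge2M\chi$, we get $\sigma\le2\epsilon/B$ and $M\chi\sigma\le\epsilon$. Both conclusions follow.

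(b) Apply Proposition 1 with $R=4B$. The classifier $Y$ has error zero and nonzero disparity on only two groups, so $\Phi(Y)\le B/R=1/4$. By (4), $\mathcal E(\bar h)\le\Phi(\bar h)\le3/8$. Item 3 of Proposition 1 then gives $\operatorname{disp}(\bar h)\ge1/(128M^2B)$. It also gives $\mathcal E^*(\nu)\ge\frac12-16M^2B\nu$, which is at least $7/16$ when $\nu\le1/(256M^2B)$. ∎
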